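# Sparse least-squares support matrix machines: PSPACE-completeness for succinct data and a quantum query cost exponential in √κ

Claude

*Autonomous unpublished manuscript*

Duan, Yuan, Liu, and Li proposed to train a least-squares support matrix machine (SMM) by alternating quantum matrix inversion (the HHL algorithm) with quantum singular value thresholding. We show that on sparse, well-conditioned data, where matrix inversion is efficient, the combined problem is intractable. First, when the $n$ training samples are specified by Boolean circuits, classification with constant margin is PSPACE-complete, already for sparsity 7 and condition number $\kappa=\mathrm{polylog}(n)$. Second, for sparsity $s\ge7$, error $\varepsilon\le1/100$, and $\kappa$ above an absolute constant, classifying or preparing the state of the regression matrix takes $s^{\Omega(\sqrt\kappa\log(1/\varepsilon))}$ quantum queries in the worst case over $n$. Our algorithms match this exponent up to a constant factor for classification of diagonal data, and up to a doubly logarithmic factor for all sparse data. Throughout, the solution is promised not to be too small in norm. The hard instances are diagonal and of high rank, so the lower bounds also cover the elastic net.

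## I. INTRODUCTION

Much of quantum machine learning rests on the Harrow-Hassidim-Lloyd (HHL) algorithm [1], which prepares the solution of a sparse, well-conditioned linear system in time polylogarithmic in its dimension. It underlies quantum least-squares support vector machines [2] and ridge regression [3], and it extends to general transformations of singular values [4]. For low-rank data, classical sampling algorithms reproduce many of these results with polynomial overhead [5]. The exponential advantage is therefore best founded for sparse matrices of high rank. There, matrix inversion is BQP-complete [1], and its query cost is polynomial in the sparsity and the condition number (see Ref. [6] for recent bounds).

An SMM is a classifier for matrix-valued data that adds a nuclear norm penalty to the support vector machine [7]. Duan *et al.* [8] replaced its hinge loss by a square loss, so that a training iteration consists of one matrix inversion and one singular value thresholding (SVT). They gave a quantum subroutine of logarithmic cost for each step. Between the steps, however, they extract all $n$ dual coefficients. It is natural to ask whether a better algorithm could solve the whole problem at a cost comparable to that of its two subroutines.

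To our knowledge, earlier lower bounds do not answer this question. Those of Chen and de Wolf for the Lasso [9] concern dense data and a classical output vector. Nonlinear quantum gates can solve NP-complete and PSPACE-complete problems [10,11], and nonlinear differential equations can be exponentially hard to simulate [12]. Those arguments pull nearby states apart exponentially fast. A well-conditioned SMM cannot do so, because its solution depends on the data with a small Lipschitz constant.

In this paper we answer the question negatively for sparse data. Our main tool is a training set whose regression matrix is exactly the history of a circuit of orthogonal maps and coordinatewise absolute values. With it we make two contributions.

First, we prove that classification is PSPACE-complete for circuit-specified data of constant sparsity and polylogarithmic condition number (Theorem 2). Unless BQP = PSPACE, the nuclear norm term thus rules out an analog of HHL in this model.

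Second, we prove the unconditional lower bound $s^{\Omega(\sqrt\kappa\log(1/\varepsilon))}$ for $s\ge7$, large $\kappa$, and small $\varepsilon$ (Theorem 3), and we show that it is nearly tight (Theorem 4). Since $\sqrt\kappa\log(1/\varepsilon)$ is the iteration count of accelerated classical methods, a cost exponential in that count is unavoidable.

Section II defines the problem. Section III gives the constructions and results, and Sec. IV concludes. The remaining proofs are in the appendices.

## II. REVIEW OF LEAST-SQUARES SMMS

### A. Notations

We write $\langle A,B\rangle=\mathrm{tr}(A^TB)$. The operator, Frobenius, and nuclear norms are $\|A\|$, $\|A\|_F$, and $\|A\|_*$. The SVT map $\mathcal D_\tau$ replaces each singular value $\sigma$ by $\max(\sigma-\tau,0)$. The state of a nonzero matrix is $|\psi_A\rangle=\sum_{jk}A_{jk}|j\rangle|k\rangle/\|A\|_F$.

For a real vector $x$, let $x^+$ and $x^-$ be its positive and negative parts, so that $x=x^+-x^-$. Put $\tilde x=(x^+,x^-)$.

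### B. Least-squares support matrix machines

The training set consists of matrices $X_i\in\mathbb R^{p\times q}$ with labels $y_i=\pm1$, for $i=1,\dots,n$. Let $\mathcal X$ be the linear map $V\mapsto(\langle X_i,V\rangle)_{i=1}^n$. The regression matrix $W$ is the unique minimizer of

$$f(V)=\tfrac12\|V\|_F^2+\tfrac\eta2\|\mathcal XV-y\|^2+\tau\|V\|_*.\tag{1}$$

This is the model of Ref. [8], with its parameter $\mu$ scaled to 1 and without the offset $b$. Our lower bounds also hold with an offset (Sec. III A). For diagonal data, Eq. (1) is the elastic net [13].

We make three assumptions.

1. *Conditioning.* We have $\|\mathcal X\|\le1$, and we put $\kappa=1+\eta$. This bounds the condition numbers of both $I+\eta\mathcal X^*\mathcal X$ and the regularized kernel $\mathcal X\mathcal X^*+I/\eta$.
2. *Sparsity.* A slice of the array $(X_i)_{jk}$ is obtained by fixing one of $i,j,k$. Every slice has at most $s$ nonzero entries, and $p,q\le sn$.
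3. *Norm promise.* We have $\|W\|_F\ge\sqrt n/R$ for a given $R\ge1$.

These assumptions make the problem stable. If the labels change by $\Delta y$, the optimality conditions give $\|\Delta W\|_F^2+\eta\|\mathcal X\Delta W\|^2\le\eta\langle\Delta y,\mathcal X\Delta W\rangle$. Hence $\|\Delta W\|_F\le\frac12\sqrt\eta\|\Delta y\|$, and one label changes $W$ by a relative amount of at most $R\sqrt{\kappa/n}$.

We consider two tasks.

*Training.* Output a state within trace distance $\varepsilon$ of $|\psi_W\rangle$.

*Classification.* Given $X\ne0$ with $|\langle X,W\rangle|\ge\varepsilon\|X\|_F\|W\|_F$, output the sign of $\langle X,W\rangle$ with probability at least $2/3$.

In the *query model*, $X$ and all parameters are known, and data entries lie in an arbitrary fixed finite set. A query returns one label or the nonzero entries of one slice. In the *succinct model*, the labels, the slices, and the entries of $X$ are computed by Boolean circuits given as input. Bounds on $\kappa$, $R$, and $1/\varepsilon$ are then given in unary.

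When $\tau=0$, we have $W=\eta(I+\eta\mathcal X^*\mathcal X)^{-1}\mathcal X^*y$, and both tasks take $\mathrm{poly}(s,\kappa,R,1/\varepsilon)$ queries [1,3,4].

## III. LIMITS OF QUANTUM SMMS

We first reformulate a class of nonlinear circuits as SMMs. We then construct two hard families of such circuits and give matching algorithms.

### A. Circuit reformulation

A *folding circuit* of depth $L$ and degree $d$ starts from $x_0\in\{\pm1\}^N$ and computes

$$x_t=U_t\,\mathrm{abs}_{J_t}(x_{t-1}),\qquad t=1,\dots,L.\tag{2}$$

Here $U_t$ is orthogonal with at most $d$ nonzero entries in each row and column. The map $\mathrm{abs}_{J_t}$ takes the absolute value of the coordinates in a fixed, possibly empty, set $J_t$. Thus $\|x_t\|^2=N$ for all $t$. The *height* of the computation is $\max_t\|x_t\|_\infty$.

Layers of this kind appear in Lipschitz neural networks [14]. The following construction is a nonlinear counterpart of the clock construction [15] behind the hardness of matrix inversion [1].

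Let $S_t$ be diagonal, with entries $-1$ on $J_t$ and $+1$ elsewhere. Put $E=(I,\,-I)$ and $G_t=U_t(I,\,-S_t)$, so that

$$E\tilde x_t=x_t=G_t\tilde x_{t-1}.\tag{3}$$

Let $z=(z_0,\dots,z_L)$, with $z_t\in\mathbb R^{2N}$, be the diagonal of the unknown matrix $V$. A diagonal training matrix is then a linear form in $z$. For parameters $\Lambda,M\ge1$, set $\eta=64\Lambda^2$ and $\tau=8\Lambda$, and take the following samples.

(i) Each coordinate of $\frac18(Ez_t-G_tz_{t-1})$, for $1\le t\le L$, is taken twice, once with each label.

(ii) Each coordinate of $Ez_0/(8\Lambda M)$ is labeled by the corresponding coordinate of $x_0$.

(iii) Each coordinate of $z/(8\Lambda)$ is labeled $+1$.

The circuit input $x_0$ enters only through the labels.

*Theorem 1.* Suppose the height is at most $M$. The training set above has $n=N(4L+3)$, sparsity $2d+3$, and $\|\mathcal X\|^2\le1/2$. It satisfies the norm promise with $R=M(L+1)$. Its regression matrix is exactly

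$$W=\mathrm{diag}(a_0\tilde x_0,\dots,a_L\tilde x_L),\tag{4}$$

where $a_0\ge\dots\ge a_L>0$ depend only on $L,M,\Lambda$ and satisfy $a_t\ge a_0e^{-t/\Lambda}$.

The proof is in Appendix A. A condition number $\kappa$ therefore supports about $\sqrt\kappa$ nonlinear layers with only a constant loss of amplitude.

To allow an offset, add the sample $(-X_i,-y_i)$ for every $i$ and halve $\eta$. The objective becomes $f(V)$ plus a positive multiple of $b^2$, so $b=0$ and $W$ is unchanged. This at most doubles $s$ and $R$, and it keeps $\|\mathcal X\|\le1$.

### B. Hard instances

#### 1. PSPACE-completeness

*Theorem 2.* Succinct classification is PSPACE-complete. It is PSPACE-hard already for diagonal data with $s=7$, $\varepsilon=1/10$, and $\kappa,R=\mathrm{polylog}(n)$. A polynomial-time quantum algorithm for training on these instances with error $1/100$ would imply BQP = PSPACE.

A folding circuit never increases distances, so it cannot amplify the effect of one leaf of an exponentially large formula. We therefore keep all intermediate values in an error-correcting code. We use the arithmetization of Shamir and Shen [16], viewed as a sequence of functions as in Ref. [17].

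From a quantified Boolean formula, it produces a polynomially bounded number $T$. Over any prime field $\mathbb F$, it gives functions $f_k:\mathbb F^k\to\mathbb F$, for $0\le k\le T$, with three properties.

(a) The constant $f_0\in\{0,1\}$ is the truth value, and $f_T$ is computable in polynomial time.

(b) For each $u\in\mathbb F^{k-1}$, the function $P_u(j)=f_k(u,j)$ is a polynomial of degree at most 3.

(c) We have $f_{k-1}(u)=g_k(u,P_u)$, where $g_k(u,P)$ is computable in polynomial time for every polynomial $P$ of degree at most 3.

Appendix B recalls this construction and proves membership in PSPACE.

Take $\ell=|\mathbb F|$ to be a prime between $12(T+1)^2$ and $24(T+1)^2$. Let $D=2\ell+1$. Give $\mathbb R^D$ the orthonormal basis $|a,0\rangle$, $|a,1\rangle$ (for $a\in\mathbb F$), and $|\bot\rangle$. Define

$$\beta_k=\frac{T+1-k}{2(T+1)},\qquad v_k(a)=\sqrt{1-\beta_k^2}\,|a,k\bmod2\rangle+\beta_k|\bot\rangle,$$

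$$\Xi_k=\sqrt D\sum_{j\in\mathbb F^T}|j\rangle\otimes v_k\big(f_k(j_1,\dots,j_k)\big)\in\mathbb R^N,\qquad N=D\ell^T.\tag{5}$$

*Input.* A quantified Boolean formula.

*Output.* A folding circuit of degree 2, polynomial depth, and height at most $\sqrt{\ell D}$ that maps the all-ones vector to $\Xi_0$.

*Construction.*

(1) For each $j\in\mathbb F^T$, rotate the all-ones vector of $\mathbb R^D$ to $\sqrt D\,v_T(f_T(j))$ using $O(D)$ plane rotations. Doing this for all $j$ in parallel gives $\Xi_T$.

(2) For $k=T,\dots,1$, split the coordinates into blocks of size $\ell D$ by fixing every $j_i$ with $i\ne k$. Consider a block with $(j_1,\dots,j_{k-1})=u$. For each of the $\ell^4$ polynomials $P$ of degree at most 3, define the unit vectors

$$c_P=\frac1{\sqrt\ell}\sum_{j\in\mathbb F}|j\rangle\otimes v_k(P(j)),\qquad e_P=\frac1{\sqrt\ell}\sum_{j\in\mathbb F}|j\rangle\otimes v_{k-1}(g_k(u,P)).$$

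Let $F_P$ fix each vector $x$ with $\langle c_P-e_P,x\rangle\le0$, and reflect every other vector in the hyperplane $(c_P-e_P)^\perp$. Apply all the maps $F_P$ in a fixed order, in all blocks in parallel.

(3) Append identity layers until $x_t$ equals the final vector for at least half of the times $t=0,\dots,L$. Call these last times *idle*.

*Analysis.* We show that stage $k$ maps $\Xi_k$ to $\Xi_{k-1}$. By (b) and (c), these vectors restrict on the block to $\sqrt{\ell D}\,c_{P_u}$ and $\sqrt{\ell D}\,e_{P_u}$, respectively.

Write $\beta=\beta_k$ and $\beta'=\beta_{k-1}$. Then $\beta(\beta'-\beta)\ge1/[4(T+1)^2]\ge3/\ell$. Distinct polynomials of degree at most 3 agree at no more than three points, so

$$\langle c_P,c_{P'}\rangle\le\beta^2+3/\ell\le\beta\beta'\qquad(P\ne P').\tag{6}$$

The vectors $v_k(a)$ and $v_{k-1}(a')$ overlap only in $|\bot\rangle$. Hence, for all $P$ and $P'$,

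$$\langle c_P,e_{P'}\rangle=\beta\beta',\qquad\langle e_P,e_{P'}\rangle\ge\beta'^2\ge\beta\beta'.\tag{7}$$

By Eqs. (6) and (7), $F_P$ fixes every $e_{P'}$ and every $c_{P'}$ with $P'\ne P$. It sends $c_P$ to $e_P$, because $\langle c_P-e_P,c_P\rangle=1-\beta\beta'>0$. The composition therefore sends *every* $c_P$ to its $e_P$. The maps are positively homogeneous, so the claim follows. The circuit does not need to know which polynomial is present.

To implement $F_P$, rotate $e_P-c_P$ onto the positive first axis using $O(\ell D)$ plane rotations. Then take the absolute value of the first coordinate and rotate back. Every layer has degree 2, and $L=O(T\ell^6)$. Each block keeps its norm during a stage, so the height is at most $M=\sqrt{\ell D}$. The rotations are computable in polynomial time from $f_T$ and $g_k$, since the vectors being rotated are explicit and their nonzero entries are at least inverse polynomial in size.

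Apply Theorem 1 with $\Lambda=L+1$. Then $s=7$, $\kappa$ and $R$ are polynomial in $T\le\log_2n$, and $a_0/e\le a_t\le a_0$ for all $t$.

Let the diagonal of $X$ equal $\sum_j|j\rangle\otimes(|1,0\rangle-|0,0\rangle)$ on the first half of $z_t$ for each idle $t$, and let $X$ vanish elsewhere. Then $\langle X,W\rangle$ is positive exactly when the formula is true. Since $\beta_0=1/2$,

$$\frac{|\langle X,W\rangle|}{\|X\|_F\|W\|_F}\ge\sqrt{\frac38}\cdot\frac1{\sqrt2\,e}>0.15.\tag{8}$$

For training, measure $|\psi_W\rangle$ in the standard basis. An idle time together with the value $|f_0,0\rangle$ occurs with probability at least $3/(8e^2)>0.05$. An idle time together with $|1-f_0,0\rangle$ never occurs. A constant number of outputs with error $1/100$ therefore reveals $f_0$.

Finally, the data entries must be rounded. Changing $\mathcal X$ by $\delta$ in operator norm changes the gradient of the smooth part of $f$ at $W$ by at most $\eta\delta(2\|W\|_F+\sqrt n)$. By strong convexity, the minimizer moves by at most $\eta\delta(2+R)\|W\|_F$. Keeping $O(\log T)$ bits thus preserves both conclusions, with $R$ doubled. This proves the hardness statements of Theorem 2. ∎

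#### 2. Query lower bound

*Theorem 3.* There is an absolute constant $c>0$ with the following property. Let $s\ge7$, $\kappa\ge4\times10^5$, and $0<\varepsilon\le1/100$. There exist fixed diagonal matrices $X_1,\dots,X_n,X$, a threshold $\tau$, and

$$R=O\big([\sqrt\kappa\log(1/\varepsilon)]^{3/2}\sqrt{\log s}\big)$$

for which training and classification each require $\Omega(s^{c\sqrt\kappa\log(1/\varepsilon)})$ quantum queries to the labels.

We use the collision lower bound [18]. It states that deciding with bounded error whether $\pi:\{0,1\}^m\to\{0,1\}^m$ is one-to-one or two-to-one takes $\Omega(2^{m/3})$ quantum queries.

Let $r$ be the largest integer with $2^{r+1}+3\le s$, and put

$$\Lambda=\frac{\sqrt{\kappa-1}}8\ge70,\qquad k=\Big\lfloor\frac\Lambda8\ln\frac1{64\varepsilon}\Big\rfloor,\qquad m=rk.\tag{9}$$

Then $m=\Theta(\sqrt\kappa\log(1/\varepsilon)\log s)$.

*Input.* An oracle for $\pi$.

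*Output.* A folding circuit of degree $2^r$, with $N=4^m$ and $L=4k-1$, in which only $x_0$ depends on $\pi$.

*Construction.*

(1) Choose independent uniform signs $g(v)$. For $u,v\in\{0,1\}^m$, set $x_0(u,v)=g(v)(-1)^{u\cdot\pi(v)}$. For a permutation $\pi$, this is a Maiorana-McFarland bent function [19]. Keep $x_t=x_0$ for $t<k$.

(2) In the next $2k$ layers, apply Hadamard transforms to $r$ bits at a time. Transform the bits of $v$ first and then those of $u$.

(3) In layer $3k$, take the absolute value of every coordinate. The remaining layers are identities.

*Analysis.* We first bound the height. During step (2), every coordinate has the form $\sum_v\lambda_vg(v)$. While the bits of $v$ are being transformed, $\sum_v\lambda_v^2=1$. After $h$ bits of $u$ have also been transformed, the nonzero $\lambda_v$ have magnitude $2^{(h-m)/2}$. They occur only when $h$ bits of $\pi(v)$ take prescribed values, which happens for at most $2\cdot2^{m-h}$ choices of $v$. Thus $\sum_v\lambda_v^2\le2$ throughout.

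By Hoeffding's inequality, a coordinate exceeds $M=10\sqrt m$ in magnitude with probability at most $2e^{-25m}$. A union bound over $2k\cdot4^m$ coordinates shows that the height is at most $M$ with probability above $0.99$. Theorem 1 then applies with $R=4kM$ and gives

$$(a_L/a_0)^2\ge e^{-8k/\Lambda}\ge64\varepsilon,\qquad\|W\|_F^2=N\sum_ta_t^2\le4kNa_0^2.\tag{10}$$

A label query can be simulated with two queries to $\pi$.

After step (2), the coordinate $(u',v')$ is a sum of one sign for each preimage of $u'$ under $\pi$. If $\pi$ is one-to-one, all entries of $x_L$ equal 1, so $\|x_L\|_1=N$. If $\pi$ is two-to-one, they lie in $\{0,2\}$ and their squares sum to $N$, so $\|x_L\|_1=N/2$.

Let $X_{\rm in}$ be diagonal, with the entry $a_L/a_t$ on every coordinate of $z_t$ for $t<k$ and zero elsewhere. Define $X_{\rm out}$ in the same way for $t\ge3k$. Each has squared Frobenius norm at most $2kN$, and

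$$\langle X_{\rm in},W\rangle=ka_LN,\qquad\langle X_{\rm out},W\rangle=\begin{cases}ka_LN,&\pi\text{ one-to-one},\\ka_LN/2,&\pi\text{ two-to-one}.\end{cases}\tag{11}$$

For classification, take $X=X_{\rm out}-\frac34X_{\rm in}$. The sign of $\langle X,W\rangle$ decides the collision problem, and the relative margin is at least $a_L/(16a_0)\ge\sqrt\varepsilon/2\ge\varepsilon$. Hence $\Omega(2^{m/3})$ queries are needed.

For training, project the output onto $|\psi_{X_{\rm out}}\rangle$. On the exact state, this succeeds with probability $w$ or $w/4$ in the two cases. The number $w$ is known, and Eqs. (10) and (11) give $w\ge e^{-8k/\Lambda}/8\ge8\varepsilon$. On the actual output, the probabilities are therefore at least $7w/8$ and at most $3w/8$, respectively, so $O(1/w)$ runs distinguish them. Since $\Lambda\ge70$, we have $1/w\le8\cdot2^{m/6}$. Each run must then make $\Omega(2^{m/6})$ queries. ∎

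For $s=7$ and $\varepsilon=1/100$, the probability $w$ is bounded below by a constant. The proof then gives $\Omega((n/\log n)^{1/6})$ queries for both tasks, with $\kappa=\Theta(\log^2n)$.

### C. Matching algorithms

*Theorem 4.* Let $s,\kappa\ge2$ and $\varepsilon\le1/2$, under the three assumptions of Sec. II B.

(a) Training and classification have quantum query complexity at most

$$R^{O(1)}\,[\,s\log(\kappa R/\varepsilon)\,]^{O(\sqrt\kappa\log(1/\varepsilon))}.$$

(b) For diagonal training matrices, classification has classical randomized query complexity at most $s^{O(\sqrt\kappa\log(1/\varepsilon))}$.

The proof is in Appendix C. Part (a) counts queries only and makes no claim about gates.

For the parameters of Theorem 3, the worst-case quantum query complexity of both tasks is therefore

$$s^{\Theta(\sqrt\kappa\log(1/\varepsilon))}\tag{12}$$

whenever $s\ge\log(\kappa R/\varepsilon)$. For classification of diagonal data, Eq. (12) holds for every $s\ge7$, both classically and quantumly.

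## IV. CONCLUSIONS

Efficient quantum subroutines for matrix inversion and SVT do not yield an efficient quantum SMM on sparse data. At polylogarithmic condition number, the nuclear norm term makes succinct classification PSPACE-complete. It also changes the query cost from polynomial in $\kappa$ to exponential in $\sqrt\kappa$. Both effects occur on strongly convex, stable instances.

Our examples have high rank. They do not contradict the subroutine bounds of Ref. [8], which use density matrix exponentiation and are efficient for low effective rank. They show that no algorithm can extend that logarithmic cost to complete training on all sparse, well-conditioned data. We leave open whether the logarithm in the base of Theorem 4(a) is necessary for nondiagonal data.

## APPENDIX A: PROOF OF THEOREM 1

*Proof.* The number of samples is $2NL+N+2N(L+1)=N(4L+3)$, which exceeds $p=q=2N(L+1)$. Each sample involves at most $2d+2$ variables, and each variable occurs in at most $2d+3$ samples. Since $\|E\|=\|G_t\|=\sqrt2$, the three families contribute at most $1/4$, $1/32$, and $1/64$ to $\|\mathcal X\|^2$.

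Replacing $V$ by its diagonal part preserves $\mathcal XV$ and increases neither matrix norm in Eq. (1). Hence $W$ is diagonal. On diagonal matrices, $f/2$ equals, up to an additive constant,

$$\frac12\|z\|^2+\frac{\Lambda^2}2\sum_{t=1}^L\|Ez_t-G_tz_{t-1}\|^2+16\Lambda^2\Big\|\frac{Ez_0}{8\Lambda M}-x_0\Big\|^2+4\Lambda\sum_j\big(|z(j)|-z(j)\big).\tag{A1}$$

The last sum runs over all coordinates of $z$. Each of its terms, including the factor $4\Lambda$, has subdifferential $\{0\}$ at a positive number and $[-8\Lambda,0]$ at zero. It thus suffices to show that, at the point (4), the gradient of the quadratic part has entries in $[0,8\Lambda]$ and vanishes on positive coordinates.

Define $\nu>0$ by $2\sinh(\nu/2)=1/\Lambda$, and set

$$a_t=A\cosh[(L+\tfrac12-t)\nu],\qquad\theta_t=\sum_{u=t}^La_u,\qquad\theta_{L+1}=0.$$

Choose $A>0$ so that

$$\theta_0+\frac{a_0}{2M^2}=\frac{4\Lambda}M.\tag{A2}$$

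Since $a_0\le\theta_0$ and $M\ge1$, we have $2\Lambda/M\le\theta_0\le4\Lambda/M$. The numbers $a_0,\dots,a_L$ decrease, and $a_t\ge a_0e^{-\nu t}\ge a_0e^{-t/\Lambda}$.

The formula for $a_t$ gives $\Lambda^2(a_{t-1}-2a_t+a_{t+1})=a_t$ and $a_{L+1}=a_L$. Summing these relations yields

$$\Lambda^2(a_{t-1}-a_t)=\theta_t,\qquad1\le t\le L.\tag{A3}$$

At $z_t=a_t\tilde x_t$, Eq. (3) gives $Ez_t-G_tz_{t-1}=(a_t-a_{t-1})x_t$. By Eqs. (A2) and (A3), the gradient of the quadratic part with respect to $z_t$ is

$$a_t\tilde x_t-\theta_tE^Tx_t+\theta_{t+1}G_{t+1}^Tx_{t+1}\qquad(0\le t\le L),$$

where the last term is absent for $t=L$.

Put $\bar x_t=(x_t^-,x_t^+)$, and let $S_{t+1}$ act on both halves of this vector. Using the orthogonality of $U_{t+1}$, we obtain

$$E^Tx_t=\tilde x_t-\bar x_t,\qquad G_{t+1}^Tx_{t+1}=\tilde x_t-S_{t+1}\bar x_t.$$

Since $a_t=\theta_t-\theta_{t+1}$, the gradient reduces to

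$$(\theta_tI-\theta_{t+1}S_{t+1})\,\bar x_t.\tag{A4}$$

Its entries lie in $[0,2\theta_0M]\subseteq[0,8\Lambda]$. They vanish wherever $\tilde x_t$ is positive, because $\tilde x_t$ and $\bar x_t$ have disjoint supports. This proves Eq. (4).

Finally,

$$\|W\|_F^2=N\sum_ta_t^2\ge\frac{N\theta_0^2}{L+1}\ge\frac{4N}{M^2(L+1)}\ge\frac n{M^2(L+1)^2}.\qquad∎$$

## APPENDIX B: COMPLETION OF THE PROOF OF THEOREM 2

*Arithmetization [16].* Take a formula $Q_1\xi_1\cdots Q_m\xi_m\,\varphi$, with $\varphi$ in conjunctive normal form. We may assume that each variable occurs at most three times. To arrange this, replace its occurrences by fresh innermost existential variables, and join them to the original variable by a cycle of implications.

Let $h_T$ be the product of the usual clause polynomials. It has degree at most 3 in each variable. For a polynomial $h$, let $h^0$ and $h^1$ be its restrictions to $\xi_i=0$ and $\xi_i=1$. Define

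$$\forall_ih=h^0h^1,\qquad\exists_ih=1-(1-h^0)(1-h^1),\qquad\mathsf L_ih=(1-\xi_i)h^0+\xi_ih^1.$$

Let $O_1,\dots,O_T$ be the list $Q_1,\mathsf L_1,Q_2,\mathsf L_1,\mathsf L_2,\dots,Q_m,\mathsf L_1,\dots,\mathsf L_m$, and put $h_{k-1}=O_kh_k$. Linearization preserves Boolean values, so $h_0$ is the truth value. Each quantifier acts on a multilinear polynomial, so every $h_k$ has degree at most 3 in each variable.

Given $j_1,\dots,j_k$, assign $j_i$ to the variable on which $O_i$ acts, letting later assignments overwrite earlier ones. Let $f_k(j_1,\dots,j_k)$ be the resulting value of $h_k$. Properties (a) and (b) follow. Property (c) follows from the three displayed formulas, with $h^0=P_u(0)$ and $h^1=P_u(1)$.

*Membership in PSPACE.* Define

$$\Gamma(V)=\frac\eta\kappa\,(V-\mathcal X^*\mathcal XV+\mathcal X^*y).\tag{B1}$$

The proximal gradient map $V\mapsto\mathcal D_{\tau/\kappa}(\Gamma(V))$ fixes $W$ and contracts Frobenius distances by the factor $1-1/\kappa$. Starting from zero, $O(\kappa\log(2/\varepsilon))$ iterations determine the sign of $\langle X,W\rangle$. All iterates have at most exponential norm.

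Let $H=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ be the symmetric dilation of $A$. Then $\mathcal D_u(A)$ is the upper right block of $H+\frac12(|H-uI|-|H+uI|)$.

For symmetric $B$ with $\|B\|\le\alpha$, use the Newton-Schulz iteration $Y_0=B/\alpha$, $Y_{i+1}=(3Y_i-Y_i^3)/2$. On $[0,1/2]$ the scalar map multiplies its argument by at least $11/8$. On $[1/2,1]$ it multiplies the distance to 1 by at most $5/8$. Hence $\|BY_i-|B|\|\le\delta$ after $O(\log(2+\alpha/\delta))$ steps.

Take $\delta$ exponentially small. The computation then consists of polynomially many sums and products of exponentially large matrices. Each operation magnifies errors by at most an exponential factor, so polynomially many bits per entry suffice. Depth-first recomputation of entries, with one running sum per level, evaluates the final inner product in polynomial space. ∎

## APPENDIX C: PROOF OF THEOREM 4

*Convergence.* Consider the accelerated iteration with $V_0=W_0$,

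$$W_{k+1}=\mathcal D_{\tau/\kappa}(\Gamma(V_k))+\Delta_{k+1},\qquad V_k=W_k+\frac{k-1}{k+2}(W_k-W_{k-1}),$$

where $\|\Delta_k\|_F\le\Delta$ and $\Delta_0=0$. The map $\Gamma$ is nonexpansive. Therefore $\hat W_k=W_k-\Delta_k$ follows the accelerated proximal gradient method with exact proximal steps and gradient errors $\|e_k\|_F\le3\kappa\Delta$.

For a convex objective whose smooth part has a $\kappa$-Lipschitz gradient, Proposition 2 of Ref. [20] gives

$$f(\hat W_k)-f(W)\le\frac{2\kappa}{(k+1)^2}\Big(\|W_0-W\|_F+\frac2\kappa\sum_{i=1}^ki\|e_i\|_F\Big)^2.$$

The left side is at least $\frac12\|\hat W_k-W\|_F^2$. So $\lceil4\sqrt\kappa\rceil$ steps halve the distance to $W$, up to an additive $O(\kappa\Delta)$. Start from zero and run $\lceil\log_2(8/\varepsilon)\rceil$ such rounds. After a total of $K=O(\sqrt\kappa\log(1/\varepsilon))$ steps,

$$\|W_K-W\|_F\le\tfrac\varepsilon8\|W\|_F+O(\kappa\Delta).\tag{C1}$$

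*Proof of (b).* Take $\Delta=0$. The iterates are diagonal. Each entry depends on $O(s^2)$ entries of the two preceding iterates, and the dependence is found with $O(s)$ queries. An entry of $W_K$ therefore costs $s^{O(K)}$ queries.

Normalize $\|X\|_F=1$ and sample $(j,k)$ with probability $X_{jk}^2$. The variable $(W_K)_{jk}/X_{jk}$ has mean $\langle X,W_K\rangle$ and second moment at most $\|W_K\|_F^2$. By Eq. (C1) and Chebyshev's inequality, $O(\varepsilon^{-2})$ samples give the sign. ∎

*Proof of (a).* We use a matrix-valued form of the adversary bound [21,22]. Regard an admissible training set as a string $\omega$ of query answers. For a matrix $A_\omega$ depending on it, let $\gamma(A)$ be the infimum of the numbers $c$ for which one can write

$$A_\omega-A_{\omega'}=\sum_{j:\,\omega_j\ne\omega'_j}B_{\omega j}^\dagger C_{\omega'j},\qquad\Big\|\sum_jB_{\omega j}^\dagger B_{\omega j}\Big\|,\ \Big\|\sum_jC_{\omega j}^\dagger C_{\omega j}\Big\|\le c,$$

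for all $\omega,\omega'$. In this proof, $\|A\|$ denotes the maximum over $\omega$.

Rescaling and taking direct sums of factorizations show that $\gamma$ is a seminorm. It vanishes on constants and does not increase under adjoints or tensoring with an identity. The identity $A_\omega A'_\omega-A_{\omega'}A'_{\omega'}=A_\omega(A'_\omega-A'_{\omega'})+(A_\omega-A_{\omega'})A'_{\omega'}$ gives

$$\gamma(AA')\le\|A\|\gamma(A')+\gamma(A)\|A'\|.\tag{C2}$$

A query unitary has $\gamma\le2$, so any block of a circuit with $Q$ queries has $\gamma\le2Q$. For Hermitian $H$, applying Eq. (C2) to $(e^{i\xi H/m})^m$ and letting $m\to\infty$ gives $\gamma(e^{i\xi H})\le|\xi|\gamma(H)$.

We first bound the linear step. For $\iota=(i,j,k,j',k')$, put $c_\iota=(X_i)_{jk}(X_i)_{j'k'}$. Then

$$\mathcal X^*\mathcal XV=A_1(I\otimes V)A_2,\qquad A_1=\sum_\iota c_\iota|j\rangle\langle\iota,j'|,\qquad A_2=\sum_{\iota:\,c_\iota\ne0}|\iota,k'\rangle\langle k|.$$

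The matrices $A_1$, $A_2$, and $\mathcal X^*y$ have entries of magnitude at most $s$. Each of their rows and columns has at most $s^2$ nonzero entries, which can be listed with $O(s)$ queries. By the standard block encoding of sparse matrices [4], each equals $s^{O(1)}$ times a block of a circuit with $O(s)$ queries. The encoding is exact because arbitrary input-independent gates are allowed. Hence

$$\|\Gamma(V)\|\le s^{O(1)}(\|V\|+1),\qquad\gamma(\Gamma(V))\le s^{O(1)}(\gamma(V)+\|V\|+1).\tag{C3}$$

We next bound the thresholding step. Put $u=\tau/\kappa$. Since $W\ne0$, we have $\tau<\eta\|\mathcal X^*y\|$, and so $u\le s$. Average the odd soft-threshold function at level $u$ over shifts in $[-\delta,\delta]$. The result is

$$\phi(x)=x-\frac2\pi\int_0^\infty\frac{\sin(\xi u)}{\xi^2}\,\frac{\sin(\xi\delta)}{\xi\delta}\,\sin(\xi x)\,d\xi.$$

This function is odd and 1-Lipschitz, and it is within $\delta$ of the soft threshold. As in the Fourier estimate for operator Lipschitz functions [23],

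$$\gamma(\phi(H))\le\Big(1+\int_0^\infty\min\Big\{u,\frac1\xi,\frac1{\xi^2\delta}\Big\}d\xi\Big)\gamma(H)=O(\log(2+s/\delta))\,\gamma(H).\tag{C4}$$

Run the iteration with $\phi$ applied to the singular values, through the symmetric dilation. The error per step is $\Delta\le\delta\sqrt q\le\delta R\sqrt s\,\|W\|_F$. Choose $\delta$ to be a small constant times $\varepsilon/(\kappa R\sqrt s)$. Equation (C1) then gives $\|W_K-W\|_F\le\frac\varepsilon4\|W\|_F$. By induction, Eqs. (C3) and (C4) give

$$\|W_K\|\le\alpha=s^{O(K)},\qquad\gamma(W_K)\le[s\log(\kappa R/\varepsilon)]^{O(K)}.$$

It remains to produce the output. We use the following case of the state conversion theorem of Ref. [21]. Suppose unit vectors $|\chi_\omega\rangle$ satisfy

$$1-\langle\chi_\omega|\chi_{\omega'}\rangle=\sum_{j:\,\omega_j\ne\omega'_j}\langle b_{\omega j}|c_{\omega'j}\rangle,\qquad\sum_j\|b_{\omega j}\|^2,\ \sum_j\|c_{\omega j}\|^2\le c.$$

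Then $|\chi_\omega\rangle$ can be generated with error $\varepsilon'$ using $O((1+c)\varepsilon'^{-2}\log(1/\varepsilon'))$ queries.

Let $H$ be the dilation of $W_K$. Let $|\Phi\rangle=q^{-1/2}\sum_k|k\rangle|k\rangle$, with its first register in the column block of $H$. Put $\zeta=\varepsilon/\alpha$ and $|\chi_\omega\rangle=(e^{i\zeta H}\otimes I)|\Phi\rangle$. Since $1-\langle\chi_\omega|\chi_{\omega'}\rangle=\langle\chi_\omega|(|\chi_\omega\rangle-|\chi_{\omega'}\rangle)$, the theorem applies with any $c>\zeta\gamma(H)$.

The component of $|\chi_\omega\rangle$ in the row block is $i\zeta q^{-1/2}\|W_K\|_F|\psi_{W_K}\rangle$, up to relative error $\varepsilon^2/6$. Its norm is $\Omega(\varepsilon/(\alpha R\sqrt s))$. Postselecting on this block solves training.

For classification, note that $\langle\Phi|\chi_\omega\rangle$ is real and at least $\cos\varepsilon$. Measure along $(|\Phi\rangle\pm i|\psi_X\rangle)/\sqrt2$, with $|\psi_X\rangle$ in the row block. The difference of the two outcome probabilities has the sign of $\langle X,W\rangle$ and magnitude $\Omega(\varepsilon^2/(\alpha R\sqrt s))$.

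For both tasks, it suffices to take $1/\varepsilon'$ and the number of repetitions polynomial in $\alpha Rs/\varepsilon$. Since $1/\varepsilon\le2^{O(K)}$, the total is the bound in (a). ∎

---

[1] A. W. Harrow, A. Hassidim, and S. Lloyd, Phys. Rev. Lett. **103**, 150502 (2009).

[2] P. Rebentrost, M. Mohseni, and S. Lloyd, Phys. Rev. Lett. **113**, 130503 (2014).

[3] S. Chakraborty, A. Morolia, and A. Peduri, arXiv:2206.13143.

[4] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, in *Proceedings of STOC* (2019), p. 193; arXiv:1806.01838.

[5] E. Tang, in *Proceedings of STOC* (2019); N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, and C. Wang, in *Proceedings of STOC* (2020).

[6] D. Patel, arXiv:2609.22445; D. W. Berry, A. Rawat, S. Simon, and G. H. Low, arXiv:2610.02939.

[7] L. Luo, Y. Xie, Z. Zhang, and W.-J. Li, in *Proceedings of ICML* (2015), p. 938.

[8] B. Duan, J. Yuan, Y. Liu, and D. Li, Phys. Rev. A **96**, 032301 (2017).

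[9] Y. Chen and R. de Wolf, arXiv:2110.13086.

[10] D. S. Abrams and S. Lloyd, Phys. Rev. Lett. **81**, 3992 (1998).

[11] S. Aaronson, arXiv:quant-ph/0502072, Sec. 5.

[12] J.-P. Liu, H. Ø. Kolden, H. K. Krovi, N. F. Loureiro, K. Trivisa, and A. M. Childs, Proc. Natl. Acad. Sci. USA **118**, e2026805118 (2021).

[13] H. Zou and T. Hastie, J. R. Stat. Soc. B **67**, 301 (2005).

[14] C. Anil, J. Lucas, and R. Grosse, in *Proceedings of ICML* (2019); S. Singla, S. Singla, and S. Feizi, in *Proceedings of ICLR* (2022).

[15] R. P. Feynman, Found. Phys. **16**, 507 (1986); A. Yu. Kitaev, A. H. Shen, and M. N. Vyalyi, *Classical and Quantum Computation* (AMS, Providence, 2002).

[16] A. Shamir, J. ACM **39**, 869 (1992); A. Shen, J. ACM **39**, 878 (1992).

[17] L. Trevisan and S. Vadhan, Comput. Complex. **16**, 331 (2007).

[18] S. Aaronson and Y. Shi, J. ACM **51**, 595 (2004); S. Kutin, Theory Comput. **1**, 29 (2005); A. Ambainis, Theory Comput. **1**, 37 (2005).

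[19] R. L. McFarland, J. Combin. Theory A **15**, 1 (1973).

[20] M. Schmidt, N. Le Roux, and F. Bach, in *Proceedings of NIPS* (2011); arXiv:1109.2415.

[21] T. Lee, R. Mittal, B. W. Reichardt, R. Špalek, and M. Szegedy, in *Proceedings of FOCS* (2011), p. 344.

[22] A. Belovs, arXiv:1504.06943.

[23] A. B. Aleksandrov and V. V. Peller, Russ. Math. Surv. **71**, 605 (2016).
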